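# Certified value-function cuts for optimistic bilevel programs: subproblem complexity and the role of the constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleniati and Adjiman's theorem on the Branch-and-Sandwich algorithm asserts finite ε-convergence for optimistic bilevel programs whose nonconvex inner problem satisfies a constraint qualification. It gives no bound on the effort. We present a modified algorithm and bound the number of its single-level subproblems, each solved exactly and globally. Consider $n$ outer and $m$ inner variables, continuous outer data, and inner data with Lipschitz gradients. The algorithm needs $O(\varepsilon^{-n})$ subproblems if the Mangasarian–Fromovitz condition holds at the inner minimizers, and $O(\varepsilon^{-n/2})$ if linear independence holds there. Finite termination needs the former condition at only one nearly optimal inner point per outer decision. No problem constants have to be known. Among methods, even randomized ones, that see the data only through subproblems and pay for each evaluation point in them, the two orders are optimal for $m\ge4n+2$ and $m\ge n$, respectively. Under the Abadie condition alone, no such method solves every smooth problem.

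**Keywords** Bilevel programming · Nonconvex inner problem · Branch and cut · Constraint qualifications · Worst-case complexity

## 1 Introduction

In a bilevel program, a leader chooses $x$ knowing that a follower will answer with a global minimizer $y$ of a second problem. We study

$$\min_{x\in X,\;y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\qquad y\in\arg\min_{z\in Y}\{f(x,z): g(x,z)\le0\}, \tag{1}$$

where $X=[0,1]^n$ after scaling, $Y\subset\mathbb R^m$ is a compact box with nonempty interior, and $g$ has $r$ components. Nothing is assumed convex. The formulation is optimistic: ties in the inner problem are broken in the leader's favor. With

$$Y(x)=\{y\in Y:g(x,y)\le0\},\qquad w(x)=\min_{y\in Y(x)}f(x,y),$$

the last constraint of (1) says that $y\in Y(x)$ and $f(x,y)\le w(x)$. Any overestimate of $w$ therefore relaxes (1).

General deterministic methods reduce (1) to a sequence of single-level global problems. The discretization methods of [14,19] exclude inner equations. Djelassi et al. [7] admit equations that determine some inner variables uniquely and continuously. The Branch-and-Sandwich algorithm of Kleniati and Adjiman [11,12], refined in [16], admits general inner equations. On each box it overestimates $w$ by a constant, found by maximizing over inner KKT points. Its convergence theorem [12, Th. 6] asserts finite termination at an ε-optimal point when the data are $C^2$ and an unspecified constraint qualification holds for every $x$.

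These results are qualitative. The closest quantitative results known to us are the following.

- Grübel et al. [9] treat quadratic inner problems with linear constraints that are feasible for all $x$. Given a Lipschitz constant of $w$, they bound the number of refinements of $w$ by $O(\varepsilon^{-n})$.
- For semi-infinite programs with a fixed index set, discretization needs $O(\varepsilon^{-n})$ iterations [15,20]. Turan et al. [20] improve this with affine decision rules, provided that the inner solution map is smooth and that max–min subproblems are solved globally.
- Polynomial bilevel programming is $\Sigma_2^p$-hard [4]. This does not determine the dependence on $\varepsilon$ in fixed dimension.

This paper replaces the finiteness statement of [12, Th. 6] by explicit bounds, and shows that the constraint qualification decides their order. Table 1 summarizes the results. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz conditions, and $\varepsilon$ is the inner tolerance. The *work* of a method charges each subproblem for the number of variable points at which it evaluates the data (Definition 5). For our algorithm, the work is at most twice the number of subproblems.

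**Table 1** Work needed to solve (1) with exact global subproblem solves

| Inner regularity | Algorithm 1 (Theorem 4) | Every method of Definition 5 (Theorems 5, 6) |
|---|---|---|
| LICQ at the minimizers | $O(\varepsilon^{-n/2})$ | $\Omega(\varepsilon^{-n/2})$ if $m\ge n$ |
| MFCQ at the minimizers | $O(\varepsilon^{-n})$ | $\Omega(\varepsilon^{-n})$ if $m\ge4n+2$ |
| MFCQ at one point with $f<w+\varepsilon/2$, for each $x$ | finite | – |
| Abadie condition at all feasible points | – | fails on some problem with $n=1$, $m=2$ |

The upper bounds allow inner equations and inequalities that depend on $x$, and they need neither unique minimizers nor second-order conditions. The outer tolerance is zero. To our knowledge, neither bounds of this generality nor lower bounds against methods with a global solver were previously available for (1).

We keep from [11] the idea of bounding $w$ by maximizing over stationary points. We apply it to a penalized projection problem in place of the inner problem, allow affine bounds, and branch on $x$ only. Some modification is necessary, because constant bounds can need $\Omega(\varepsilon^{-n})$ boxes under LICQ (Example 1).

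Our hypotheses do not follow from the Abadie condition, which [12, Sect. 5] accepts as a constraint qualification. Under that reading, however, [12, Th. 6] does not hold (Example 2), and by Theorem 6 no method of Definition 5 can restore it.

Section 2 gives the assumptions and the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 has two examples, Sect. 6 concludes, and the Appendix proves two auxiliary lemmas.

## 2 Notation

We fix an inner tolerance $\varepsilon\in(0,1]$. The Euclidean norm is $|\cdot|$, and $\Pi_Y$ is the projection onto $Y$.

### 2.1 Assumptions

Throughout, $F$ and $G$ are continuous, and $f$ and $g$ are continuously differentiable near $X\times Y$. A number $L\ge1$ bounds, on $X\times Y$, the function $|f|$ and the norms and Lipschitz constants of the gradients of $f,g_1,\dots,g_r$.

The $2m$ bounds defining $Y$ are listed among the $g_i$. An equation is entered as two opposite inequalities, but counts as one equation when MFCQ or LICQ is invoked. Put

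$$D=\{x\in X: G(x,y)\le0\text{ for some }y\in Y(x)\},$$
$$S=\{(x,z):x\in D,\ z\in Y(x),\ f(x,z)=w(x)\}.$$

The set $D$ is compact, and $w$ is finite and lower semicontinuous on it.

For $I\subseteq\{1,\dots,r\}$, let $\Gamma_I$ be the list consisting of the zero function, all $g_i$, and the functions $-g_i$ with $i\in I$. Put

$$V_I(x,y)=\max_{\gamma\in\Gamma_I}\gamma(x,y),\qquad Y_I(x)=\{y\in Y:V_I(x,y)=0\}.$$

Thus $Y_I(x)$ is the part of $Y(x)$ on which the constraints in $I$ are active. The violation $V_I$ is nonnegative and $L$-Lipschitz.

**Definition 1** (*Regular point*) Let $\kappa\ge1$, $\bar x\in D$ and $\bar y\in Y_I(\bar x)$. The point $(\bar x,\bar y)$ is $(I,\kappa)$-regular if

$$\operatorname{dist}(y,Y_I(x))\le\kappa V_I(x,y) \tag{2}$$

for all $x\in D$ and $y\in Y$ with $|x-\bar x|\le1/\kappa$ and $|y-\bar y|\le1/\kappa$.

We use three hypotheses of increasing strength.

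**Assumption 1** For each $x\in D$ there is $y\in Y(x)$ with $f(x,y)<w(x)+\varepsilon/2$ such that $(x,y)$ is $(\emptyset,\kappa)$-regular for some $\kappa$, which may depend on $x$.

**Assumption 2** There is $\kappa$ such that every point of $S$ is $(\emptyset,\kappa)$-regular.

**Assumption 3** There is $\kappa$ such that every point of $S$ is $(I,\kappa)$-regular for every set $I$ of constraints active at that point.

The next lemma, proved in the Appendix, relates them to the usual conditions.

**Lemma 1**

(i) *Assumption 1 holds if, for each $x\in D$, MFCQ holds at some $y\in Y(x)$ with $f(x,y)<w(x)+\varepsilon/2$.*

(ii) *Assumption 2 holds if MFCQ holds at every point of $S$, or if $g(x,y)=Ay+b(x)$ with a constant matrix $A$.*

(iii) *Assumption 3 holds if LICQ holds at every point of $S$, or if $g(x,y)=Ay+b$ with $A$ and $b$ constant.*

### 2.2 Definitions and nomenclature

Let $F^*$ be the infimum in (1), with $F^*=+\infty$ if (1) is infeasible.

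**Definition 2** (*Approximate solutions* [12,14]) A point $(x,y)\in X\times Y$ is $\varepsilon$-feasible if $G(x,y)\le0$, $y\in Y(x)$ and $f(x,y)\le w(x)+\varepsilon$. It is $(\varepsilon,\varepsilon_F)$-optimal if, in addition, $F(x,y)\le F^*+\varepsilon_F$.

**Definition 3** (*Node*) A node is a closed dyadic subcube $B$ of $X$, together with a finite list of affine functions of $x$, called cuts. Its depth is $d$ if its side is $2^{-d}$. Its lower bounding problem is

$$\min\{F(x,y):x\in B,\ y\in Y(x),\ G(x,y)\le0,\ f(x,y)\le\ell(x)\text{ for all cuts }\ell\text{ of }B\}. \tag{LB}$$

**Definition 4** (*Trial*) Let $B$ be a node and $\hat x\in B\cap D$. A trial is given by an index set $I$, a center $c\in Y$, a weight $t>0$ and a slope $\xi\in\mathbb R^n$. Let $\Omega$ be the compact set of all $(x,y,z,\mu)$ such that $x\in B$, $y\in Y(x)$, $G(x,y)\le0$, $z\in Y$, $\mu$ lies in the unit simplex indexed by $\Gamma_I$, and

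$$\sum_\gamma\mu_\gamma\gamma(x,z)\ge\gamma'(x,z)\quad(\gamma'\in\Gamma_I),\qquad z=\Pi_Y\Big(c-t\sum_\gamma\mu_\gamma\nabla_y\gamma(x,z)\Big). \tag{3}$$

The trial solves the two problems

$$\nu=\max_\Omega\ \sum_\gamma\mu_\gamma\gamma(x,z),\qquad \beta=\max_\Omega\ \big[f(x,z)-\xi\cdot(x-\hat x)\big].$$

If $\nu=0$, it yields the cut $\ell(x)=\beta+\xi\cdot(x-\hat x)$. Otherwise it yields nothing. The cut is *sharp* if $\beta\le w(\hat x)+\varepsilon/2$.

The first sum in (3) equals $V_I(x,z)$. Conditions (3) are the first-order necessary conditions for minimizing over $Y$ the finite maximum of smooth functions

$$P_x(z)=\tfrac12|z-c|^2+tV_I(x,z).$$

The variable $y$ serves only to keep $x$ in $D$.

### 2.3 Algorithm

Fix a sequence $(c^d,t^d)_{d\ge0}$ that is dense in $Y\times(0,1)$.

**Algorithm 1**

**Step 0:** Create the node $X$ with no cuts and solve (LB). Put the node in the list $\mathscr L$ if (LB) is feasible. Set $k=1$.

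**Step 1:** If $\mathscr L=\emptyset$, stop and report infeasibility. Otherwise select $B_k\in\mathscr L$ with the least lower bound. Let $(x_k,y_k)$ be its solution of (LB), $d$ its depth and $\delta$ its diameter.

**Step 2:** Solve the inner problem at $x_k$, obtaining a minimizer $z_k$ and the value $w_k=w(x_k)$. If $f(x_k,y_k)\le w_k+\varepsilon$, stop and return $(x_k,y_k)$.

**Step 3:** Run the following trials $(I,c,t,\xi)$ on $B_k$ with $\hat x=x_k$, and attach the resulting cuts to $B_k$.

- (A) $(\emptyset,z_k,\sqrt\delta,0)$.
- (B) $(\operatorname{supp}\lambda_k,z_k,\sqrt\delta,\xi_k)$, where $\lambda_k$ is the inner KKT multiplier of least norm at $z_k$ and $\xi_k=\nabla_x(f+\lambda_k\cdot g)(x_k,z_k)$. Skip this trial if no multiplier exists or if $|\xi_k|>1/\varepsilon$.
- (C) $(\emptyset,c^d,t^d,0)$.

**Step 4:** If Step 3 gave no sharp cut, replace $B_k$ by its $2^n$ dyadic children, which inherit all its cuts.

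**Step 5:** Solve (LB) for $B_k$, or for its children if it was branched, and delete infeasible nodes. Increase $k$ and go to Step 1.

An iteration solves at most $2^n+7$ global subproblems, and one convex quadratic program for $\lambda_k$. Each subproblem has at most $n+2m+2r+1$ variables and evaluates the data at no more than two points. The algorithm uses neither $L$ nor $\kappa$.

## 3 Proof of convergence

We first show that the cuts are always valid and become sharp on small nodes. We then count iterations. In this section, $K$, $C$, $c_0$ and the constants in $O(\cdot)$ depend only on $n,m,r,L,\kappa$.

### 3.1 Inner convergence properties

**Lemma 2** *Every cut of a node $B$ satisfies $w\le\ell$ on $B\cap D$.*

*Proof* It suffices to consider the node at which the cut was created. Let $x\in B\cap D$, choose $y$ as in the definition of $D$, and let $z$ minimize $P_x$ over $Y$. Then $(x,y,z,\mu)\in\Omega$ for some $\mu$. Since $\nu=0$, we have $z\in Y(x)$. Hence $w(x)\le f(x,z)\le\ell(x)$. □

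**Lemma 3** *Let $(\bar x,\bar y)$ be $(I,\kappa)$-regular and $\eta>0$. Suppose that $x\in D$, $c\in Y$, $|x-\bar x|\le\eta$, $|c-\bar y|\le\eta$, and*

$$4\kappa^2L\eta<t<1/L. \tag{4}$$

*Then every solution $(z,\mu)$ of* (3) *has $z\in Y_I(x)$ and $|z-c|\le2\kappa L\eta$.*

*Proof* Since $tL<1$, the function $\frac12|\cdot-c|^2+t\sum_\gamma\mu_\gamma\gamma(x,\cdot)$ is convex on $Y$. By (3), $z$ minimizes it over $Y$. This function is at most $P_x$ and agrees with $P_x$ at $z$. Hence $z$ minimizes $P_x$.

By (4), $\eta+2\kappa L\eta<1/\kappa$. Put $a=\operatorname{dist}(c,Y_I(x))$. Inequality (2) gives $a\le\kappa V_I(x,c)\le2\kappa L\eta$. Comparing $z$ with a point of $Y_I(x)$ nearest to $c$ gives $P_x(z)\le a^2/2$, so $|z-c|\le a$.

It follows that (2) applies at $(x,z)$. Thus $e=\operatorname{dist}(z,Y_I(x))$ satisfies both $e\le2a$ and $e\le\kappa V_I(x,z)$. Comparing $z$ with a point of $Y_I(x)$ nearest to $z$ gives

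$$tV_I(x,z)\le\tfrac12(|z-c|+e)^2-\tfrac12|z-c|^2\le2ae\le4\kappa^2L\eta\,V_I(x,z).$$

By (4), $V_I(x,z)=0$. □

The next lemma gives uniform versions of standard sensitivity estimates. Its first step is the exact penalty argument of [6].

**Lemma 4** *Under Assumption 2, there is $K\ge1$ with the following properties. The function $w$ is $K$-Lipschitz on $D$. Every $(\bar x,\bar z)\in S$ has a KKT multiplier. If $\lambda$ is the one of least norm, $I=\operatorname{supp}\lambda$ and $\xi=\nabla_x(f+\lambda\cdot g)(\bar x,\bar z)$, then $|\xi|\le K$ and*

$$f(x,z)\le w(\bar x)+\xi\cdot(x-\bar x)+K\big(|x-\bar x|^2+|z-\bar z|^2\big)\qquad(x\in X,\ z\in Y_I(x)). \tag{5}$$

*Under Assumption 3, $K$ can be chosen so that also*

$$w(x)\le w(\bar x)+\xi\cdot(x-\bar x)+K|x-\bar x|^2\qquad(x\in D). \tag{6}$$

*Proof* For $y\in Y$ near $\bar z$, inequality (2) gives

$$f(\bar x,y)+\kappa LV_\emptyset(\bar x,y)\ge w(\bar x),$$

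with equality at $\bar z$. So $\bar z$ is a local minimizer of the left side over $Y$. The first-order condition provides $\lambda'\ge0$, supported on the active constraints and with $\sum_i\lambda_i'\le\kappa L$, such that $-\nabla_y(f+\lambda'\cdot g)(\bar x,\bar z)$ is normal to $Y$ at $\bar z$. This normal vector has norm at most $L+\kappa L^2$ and can be absorbed into the multipliers of the bounds. Hence $\lambda$ exists, and $|\lambda|$ and $|\xi|$ are $O(1)$.

The Lagrangian $f+\lambda\cdot g$ has an $O(1)$-Lipschitz gradient. At $(\bar x,\bar z)$ its value is $w(\bar x)$ and its gradient is $(\xi,0)$. It equals $f(x,z)$ when $z\in Y_I(x)$. This proves (5).

Let $x\in D$ with $|x-\bar x|\le1/\kappa$. By (2), some $z\in Y(x)$ satisfies $|z-\bar z|\le\kappa L|x-\bar x|$. Therefore $w(x)\le w(\bar x)+L(1+\kappa L)|x-\bar x|$. Under Assumption 3 we can take $z\in Y_I(x)$, and (5) gives (6) with a larger constant. For $|x-\bar x|>1/\kappa$, both estimates follow from $|w|\le L$ and $|\xi|=O(1)$ after enlarging $K$ again. □

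**Theorem 1** *There is $c_0\in(0,1]$ such that:*

(i) *under Assumption 2, trial* (A) *yields a sharp cut whenever $\delta\le c_0\varepsilon$;*

(ii) *under Assumption 3, if $\varepsilon\le1/K$, trial* (B) *yields a sharp cut whenever $\delta\le c_0\sqrt\varepsilon$.*

*Proof* Take $c_0<(4\kappa^2L)^{-2}$, so that (4) holds with $\eta=\delta$ and $t=\sqrt\delta$. In case (ii), Lemma 4 shows that trial (B) is not skipped. In both cases, Lemma 3 at $(x_k,z_k)\in S$ shows that $\nu=0$ and that $|z-z_k|\le2\kappa L\delta$ throughout $\Omega$.

For (A), this gives $\beta\le w_k+L(1+2\kappa L)\delta$. For (B), inequality (5) gives $\beta\le w_k+K(1+4\kappa^2L^2)\delta^2$. Each bound is at most $w_k+\varepsilon/2$ when $c_0$ is small enough. □

### 3.2 Outer convergence properties

**Theorem 2** *If Algorithm 1 stops, it either returns an $(\varepsilon,0)$-optimal point or correctly reports that* (1) *is infeasible. This needs none of Assumptions 1–3.*

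*Proof* By Lemma 2 and induction, at each visit to Step 1 every feasible point of (1) is feasible in (LB) for some node of $\mathscr L$. Thus an empty list proves infeasibility, and otherwise $F(x_k,y_k)\le F^*$. The test in Step 2 ensures $\varepsilon$-feasibility. □

Call an iteration *complete* if it reaches Step 3. A complete iteration either branches or produces a sharp cut.

Let $i<j$ be complete iterations whose cubes are nested, which includes the case of equal cubes. Then $B_j\subseteq B_i$, and $B_j$ carries the cuts made at iteration $i$. Suppose that one of them is sharp and has slope $\xi$. Since $f(x_j,y_j)>w_j+\varepsilon$, we obtain

$$\varepsilon/2<w_i-w_j+\xi\cdot(x_j-x_i). \tag{7}$$

**Theorem 3** *Under Assumption 1, Algorithm 1 stops after finitely many iterations.*

*Proof* Suppose that the tree is infinite. Then it contains nested branched nodes $B^0\supset B^1\supset\cdots$, where $B^d$ has depth $d$. Each meets $D$, so they shrink to a point $\bar x\in D$. Take $\bar y$ and $\kappa$ for $\bar x$ from Assumption 1. By lower semicontinuity of $w$, there is $\eta>0$ with $4\kappa^2L\eta<1/(2L)$ and

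$$f(\bar x,\bar y)+4\kappa L^2\eta<w(x)+\varepsilon/2\qquad(x\in D,\ |x-\bar x|\le\eta).$$

By density, there are arbitrarily large $d$ with $|c^d-\bar y|<\eta$ and $1/(2L)<t^d<1/L$. Choose one with $\operatorname{diam}B^d\le\eta$. By Lemma 3, every trial (C) on $B^d$ has $\nu=0$ and

$$\beta\le f(\bar x,\bar y)+L(2\eta+2\kappa L\eta)\le f(\bar x,\bar y)+4\kappa L^2\eta.$$

Its cut is sharp, so $B^d$ is never branched. This contradiction shows that the tree is finite.

An infinite run would now select one node infinitely often and produce a sharp cut each time. All slopes have norm at most $1/\varepsilon$. Along a subsequence of these iterations, $(x_k,w_k)$ converges. This contradicts (7). □

The following observation lets us count over all depths at once, without a logarithmic loss.

**Lemma 5** *Suppose that the tree is finite, and let $\sigma$ be the smallest side of a node. Then there are at most $2\sigma^{-n}$ nodes. If $J$ is a set of iterations in which no two cubes $B_k$ are nested, and $\{x_k:k\in J\}$ has diameter at most $\eta$, then $|J|\le(\eta/\sigma+2)^n$.*

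*Proof* The first claim is a geometric sum. For the second, choose for each $k\in J$ a dyadic subcube of $B_k$ of side $\sigma$ that contains $x_k$. These subcubes are distinct. At most $(\eta/\sigma+2)^n$ dyadic cubes of side $\sigma$ meet a set of diameter $\eta$. □

We can now prove the main result.

**Theorem 4** *Let the data satisfy the standing conditions of Sect. 2.1 and Assumption 1, and let all subproblems be solved exactly. Then Algorithm 1 stops, and it returns an $(\varepsilon,0)$-optimal point or correctly reports infeasibility. The number of subproblems is*

(i) *at most $C\varepsilon^{-n}$ under Assumption 2, in particular under MFCQ on $S$;*

(ii) *at most $C\varepsilon^{-n/2}$ under Assumption 3, in particular under LICQ on $S$.*

*The constant $C$ depends only on $n,m,r,L,\kappa$.*

*Proof* By Theorems 2 and 3, it remains to count complete iterations.

(i) By Theorem 1, a branched node has diameter greater than $c_0\varepsilon$. Hence $\sigma\ge c_0\varepsilon/(2\sqrt n)$, and there are $O(\varepsilon^{-n})$ nodes and branchings.

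Consider two iterations with sharp cuts and nested cubes. By (7) and Lemma 4, $|x_i-x_j|>\varepsilon/(4K)$. Cover $X$ by $O(\varepsilon^{-n})$ sets of diameter $\varepsilon/(4K)$. By Lemma 5, each set contains $x_k$ for only $O(1)$ iterations with a sharp cut.

(ii) If $\varepsilon>1/K$, the bound follows from (i). Let $\varepsilon\le1/K$. Theorem 1 now gives $\sigma\ge c_0\sqrt\varepsilon/(2\sqrt n)$, so there are $O(\varepsilon^{-n/2})$ nodes and branchings.

At a given node, at most one iteration produces a sharp constant cut. Indeed, if $i<j$ both did, (7) would give $w_i>w_j+\varepsilon/2$. But Lemma 2, applied at $x_i$ to the later cut, gives $w_i\le w_j+\varepsilon/2$.

It remains to count the iterations at which trial (B) is sharp. To each of them assign the vector

$$p_k=(2K+1)x_k-\xi_k,$$

which has norm $O(1)$. For two such iterations $i<j$, put $\Delta=x_j-x_i$. Inequality (6), used in both directions, gives

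$$w_j-w_i\le\xi_i\cdot\Delta+K|\Delta|^2,\qquad w_i-w_j\le-\xi_j\cdot\Delta+K|\Delta|^2. \tag{8}$$

Adding these shows that

$$(p_j-p_i)\cdot\Delta=(2K+1)|\Delta|^2+(\xi_i-\xi_j)\cdot\Delta\ge|\Delta|^2,$$

and therefore

$$|x_j-x_i|\le|p_j-p_i|. \tag{9}$$

If $B_i$ and $B_j$ are nested, then (7), the second inequality of (8), and (9) give

$$\varepsilon/2<(\xi_i-\xi_j)\cdot\Delta+K|\Delta|^2\le(p_j-p_i)\cdot\Delta\le|p_j-p_i|^2. \tag{10}$$

Cover the vectors $p_k$ by $O(\varepsilon^{-n/2})$ sets of diameter $\sqrt{\varepsilon/2}$, and consider the iterations assigned to one set. By (10), no two of their cubes are nested. By (9), their points $x_k$ form a set of diameter at most $\sqrt{\varepsilon/2}$. By Lemma 5, there are $O(1)$ of them. □

*Remark 1* Packing positions and slopes together is the device behind the Dudley and Bronshtein–Ivanov bounds for polyhedral approximation [5,8]. The vector $p_k$ is a form of Minty's parametrization [13]. The device is needed because $w$ can have concave kinks even under LICQ, so one affine bound need not be accurate to order $\varepsilon$ on a cube of side $\sqrt\varepsilon$.

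## 4 Proof of optimality

A global solver finds a single hidden bump in one call, so lower bounds for pointwise evaluation do not carry over to our setting. We use a model in which the solver is available.

**Definition 5** (*Method, width, work*) For $\zeta\in X\times Y$, let $\mathcal J(\zeta)$ collect the values and all existing derivatives of $F,G,f,g$ at $\zeta$. A subproblem of *width* $k\ge1$ is

$$\min\ \Phi\big(\omega,\mathcal J(\zeta_1),\dots,\mathcal J(\zeta_k)\big)\quad\text{over }\omega=(\zeta_1,\dots,\zeta_k,\omega')\in(X\times Y)^k\times\mathbb R^d .$$

Here $d$ is arbitrary, and $\Phi$ is any function with values in $\mathbb R\cup\{+\infty\}$. The value $+\infty$ encodes constraints. The subproblem must be infeasible or have a nonempty compact set of minimizers. Its *answer* is either "infeasible" or the lexicographically first minimizer, together with the corresponding $\mathcal J(\zeta_i)$.

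A *method* poses subproblems adaptively, possibly using a random seed, and learns about the data only from the answers. It may know the dimensions, the host sets, the tolerances, $L$, $\kappa$ and the family from which the problem is taken. Its *work* is the sum of the widths. It *succeeds* if it stops with an $(\varepsilon,\varepsilon_F)$-optimal point or a correct report of infeasibility. Events concerning its runs are assumed measurable.

Algorithm 1 is such a method, with widths at most two. The model also covers KKT reformulations, discretizations of any size, and any number of explicit cuts. It does not cover symbolic manipulation of formulas for the data.

For the rest of this section, $0<\varepsilon\le1/8$ and $0\le\varepsilon_F\le1/4$.

**Definition 6** (*Switching family*) Take finitely or countably many rows $\rho$, where row $\rho$ has $M_\rho$ cells $C_{\rho j}\subset X\times Y$, $1\le j\le M_\rho$. All cells are pairwise disjoint. A pattern $s$ assigns to each row a value $s(\rho)\in\{0,1,\dots,M_\rho\}$. A switching family consists of feasible problems $\mathrm P_s$, one for each pattern, with a common objective $F$ and the following properties.

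(S1) Outside the cells, $\mathcal J$ does not depend on $s$. On $C_{\rho j}$, it depends on $s$ only through whether $s(\rho)=j$.

(S2) If $s$ has no zero entry, every $\varepsilon$-feasible point has $F>1/4$. If $s$ has exactly one zero entry, then $F^*=0$.

No output is correct in both cases of (S2). The next lemma adapts two arguments from query complexity. Part (a) is in the spirit of the relational adversary method [1], and part (b) follows oracle separations in the polynomial hierarchy [2].

**Lemma 6**

(a) *Let the entries $s(\rho)$ be independent and uniform on $\{1,\dots,M_\rho\}$. Choose $\rho$ independently and uniformly among $N$ fixed rows, each with at least $M$ cells. Obtain $s'$ from $s$ by setting entry $\rho$ to zero. Let $\pi_W(s)$ be the probability that a given method, run on $\mathrm P_s$, returns a point with $F>1/4$ within work $W$. Then*

$$\mathbb E\,\pi_W(s)-\mathbb E\,\pi_W(s')\le W/N+W/M. \tag{11}$$

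(b) *Suppose that there are exactly $N$ rows, each with more than $k$ cells. A deterministic method with widths at most $k$ that succeeds on every $\mathrm P_s$ solves at least $N/k$ subproblems on one of them.*

*Proof* (a) Fix the seed, and halt the method before any subproblem that would take its work above $W$. Let $T(s)$ be the set of evaluation points in the answers received on $\mathrm P_s$. Then $|T(s)|\le W$. By (S1), the data of $\mathrm P_s$ and $\mathrm P_{s'}$ differ only in the cell $C^*=C_{\rho,s(\rho)}$.

Suppose that $C^*$ meets neither $T(s)$ nor $T(s')$. We claim that the two runs coincide. If they have coincided so far, they pose the same subproblem. A minimizer returned in either run has the same objective value in the other, because its evaluation points avoid $C^*$. So either both subproblems are infeasible, or their optimal values agree and each returned point minimizes both. The lexicographic rule then makes the answers equal, which proves the claim.

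Given $s$, the set $T(s)$ meets at most $W$ of the $N$ equally likely cells $C^*$. Given $\rho$ and $s'$, the set $T(s')$ meets at most $W$ of the at least $M$ equally likely cells $C^*$. Thus the runs differ with probability at most $W/N+W/M$. Averaging over the seed gives (11).

(b) An adversary freezes rows at nonzero values, starting with none. A pattern is *live* if it agrees with the frozen values.

If a subproblem is infeasible for every live pattern, the adversary says so. Otherwise it picks a live pattern $s$ for which the pair (optimal value, first minimizer) is lexicographically least, and gives the answer for $s$. It then freezes every unfrozen row that has a cell containing one of the returned evaluation points. If $s(\rho)\ne0$, row $\rho$ is frozen at $s(\rho)$. If $s(\rho)=0$, it is frozen at a cell containing none of these points, which exists because $M_\rho>k$.

By (S1), every pattern that remains live has the same data at these points as $s$. By the choice of $s$, the answer is correct for all of them. After fewer than $N/k$ subproblems, some row is still unfrozen. Both cases of (S2) are then live, so the method cannot stop. □

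For the MFCQ bound we need a smooth map that takes many different values on wide plateaus. The construction is a finite version of Whitney's [21] and is given in the Appendix.

**Lemma 7** *Let $q=2n+1$ and $h=2^{-ql}$, where $l\ge0$ is an integer. Divide $X$ into $h^{-n}$ cubes of side $h$, with centers $x_\rho$. There are disjoint closed cubes $U_\rho\subseteq[0,1]^q$ of side $\sqrt h$ and a $C^\infty$ map $a:[0,1]^q\to X$ with $a=x_\rho$ on $U_\rho$. The first and second derivatives of $a$ are bounded in terms of $n$ alone.*

Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1$ and compact support in $(-\frac12,\frac12)$. For a cube $Q$ with center $z^Q$ and side $e$, put $\theta_Q(z)=\prod_i\theta((z_i-z^Q_i)/e)$. Its derivatives of order $j$ are $O(e^{-j})$. For $v\in[0,1]^p$, put

$$\psi_0(v)=\theta(2v_1),\qquad\psi_1(v)=\theta(4v_1-\tfrac32).$$

These functions are supported in $\{v_1<\frac14\}$ and $\{\frac14<v_1<\frac12\}$, respectively. For an integer $b\ge1$, let $E^b_1,\dots,E^b_{b^p}$ be the open cubes of the uniform subdivision of $[\frac12,1]^p$. We write $\phi^b_j=\theta_{E^b_j}$ for $j\ge1$, and $\phi^b_0=0$.

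**Theorem 5** *There are $c,L,\kappa>0$, depending only on $n$ and $m$, such that for each $\varepsilon\le1/8$ the following finite families of problems exist. All members have $C^\infty$ data with constant $L$, a linear outer objective and no outer constraints. Below, $W$ is any budget within which some method succeeds on each member with probability at least $2/3$.*

(i) *For $n,m\ge1$, there is a family whose only inner constraints are the bounds, so that LICQ and Assumption 3 hold, with $W\ge c\,\varepsilon^{-\min\{n,m\}/2}$.*

(ii) *For $m\ge2n+3$, there is a family satisfying MFCQ at every inner feasible point, and Assumption 2, with $W\ge c\,\varepsilon^{-n}$ whenever $m\ge4n+2$.*

(iii) *Fix $k$, and let $\varepsilon$ be small enough in terms of $n,m,k$. A deterministic method with widths at most $k$ that succeeds throughout the family needs, in the worst case, at least $c\,\varepsilon^{-n/2}/k$ subproblems in* (i)*, for every $m\ge1$, and at least $c\,\varepsilon^{-n}/k$ in* (ii)*, for every $m\ge2n+3$.*

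*Proof* We construct switching families with $N$ rows of $M$ cells. By (S2), the left side of (11) is then at least $1/3$, so

$$W\ge\min\{N,M\}/6. \tag{12}$$

(i) Let $b=\lfloor(8\varepsilon)^{-1/2}\rfloor$, $p=m$, $y=v\in[0,1]^m$ and $F=v_1$. The rows are the $N=b^n$ open cubes $Q_\rho$ of the uniform subdivision of $X$. The cells are $Q_\rho\times E^b_j$, so $M=b^m$. Put

$$H_s(x,v)=\tfrac14\psi_0(v)+\Big(1-\sum_\rho\theta_{Q_\rho}(x)\Big)\psi_1(v)+\sum_\rho\theta_{Q_\rho}(x)\,\phi^b_{s(\rho)}(v) \tag{13}$$

and $f=-b^{-2}H_s$. The derivatives of $f$ up to order two are bounded independently of $b$ and $s$. Assumption 3 holds with $\kappa=\sqrt m$, and (S1) is clear. The function $H_s$ has three properties.

- (H1) $H_s\le\frac14$ when $v_1\le\frac14$.
- (H2) If $s$ has no zero entry, then $\max_vH_s(x,v)\ge\max\{1-\chi,\chi\}\ge\frac12$ for every $x$, where $\chi=\sum_\rho\theta_{Q_\rho}(x)$.
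- (H3) If $s(\rho)=0$ and $x$ is the center of $Q_\rho$, then $H_s(x,\cdot)=\frac14\psi_0$, which is maximized at $v=0$.

If $s$ has no zero entry, (H1) and (H2) show that $f-w\ge b^{-2}/4\ge2\varepsilon$ whenever $v_1\le\frac14$. If $s$ has a zero entry, (H3) gives $F^*=0$. Thus (S2) holds, and (12) proves (i).

(ii) Let $q=2n+1$ and $p=m-q-1\ge1$. Choose the smallest $h=2^{-ql}$ with $h\ge8\varepsilon$, and put $b=\lfloor h^{-1/2}\rfloor$. Take $a$, $U_\rho$ and $x_\rho$ from Lemma 7. Let

$$y=(\alpha,u,v)\in[-1,2]\times[0,1]^q\times[0,1]^p,\qquad F=v_1.$$

The inner problem is

$$\min_y\ \alpha-h\Big[\tfrac14\psi_0(v)+\sum_\rho\theta_{U_\rho}(u)\,\phi^b_{s(\rho)}(v)\Big]\quad\text{s.t.}\quad\pm\big(x_i-a_i(u)\big)\le\alpha,\quad i=1,\dots,n. \tag{14}$$

The cells are $\{u\in U_\rho,\ v\in E^b_j\}$, so $N=h^{-n}$, $M=b^p$, and (S1) holds. The terms of the sum have disjoint supports and second derivatives $O(1/h)$. Hence $L$ can be chosen independently of $h$ and $s$.

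Raising $\alpha$ by $V_\emptyset(x,y)$ makes any $y\in Y$ feasible, so Assumption 2 holds with $\kappa=1$. To verify MFCQ at a feasible point with $\alpha<2$, move $(u,v)$ toward the center of its box and increase $\alpha$ sufficiently fast. At $\alpha=2$, only bounds are active.

Suppose that $s$ has no zero entry. Every $x$ has $|x-x_\rho|_\infty\le h/2$ for some $\rho$, so $w(x)\le h/2-h=-h/2$. Feasible points have $\alpha\ge0$, so those with $v_1\le\frac14$ have $f\ge-h/4\ge w(x)+2\varepsilon$.

Suppose instead that $s(\rho)=0$, and take $x=x_\rho$. If the sum in (14) is nonzero at a feasible point, then $u\in U_{\rho'}$ for some $\rho'\ne\rho$. In that case $\alpha\ge h$ and $\psi_0(v)=0$, so $f\ge0$. At all other feasible points $f\ge-h/4$, with equality at $\alpha=0$, $u\in U_\rho$, $v=0$. Thus $F^*=0$, and (S2) holds.

If $m\ge4n+2$, then $p\ge2n$ and $M\ge4^{-n}h^{-n}$. Since $h<2^{q+3}\varepsilon$, inequality (12) proves (ii).

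(iii) In both families $M\to\infty$ as $\varepsilon\to0$. Apply Lemma 6(b). □

Recall that the Abadie condition requires the tangent cone of the inner feasible set to equal its linearized cone.

**Theorem 6** *There is a family of problems with $n=1$, $m=2$, $C^\infty$ data and no outer constraints, satisfying the Abadie condition at every inner feasible point for every $x$, with the following property. For any $0<\varepsilon\le1/8$ and $0\le\varepsilon_F\le1/4$, no method of Definition 5 succeeds on every member with probability at least $2/3$, even with no limit on its work.*

*Proof* Take the rows $Q_\rho=(1/(\rho+1),1/\rho)$ for $\rho=1,2,\dots$. Define $H_s$ by (13) with $p=1$, using $b=\rho$ in row $\rho$. Then $M_\rho=\rho$, $0\le H_s\le1$, and (H1)–(H3) still hold. Let $y=(\alpha,v)\in[-2,1]\times[0,1]$ and $F=v+(\alpha+\frac14)^2$. The inner problem is

$$\min_y\ \alpha\quad\text{s.t.}\quad-e^{-1/x^2}\big(H_s(x,v)+\alpha\big)\le0,$$

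where the constraint function is defined as zero at $x=0$.

For $x\ne0$ the sums in $H_s$ are locally finite, and each derivative of $H_s$ grows at most polynomially in $1/|x|$. Hence the constraint function is $C^\infty$, and all its derivatives vanish at $x=0$. Property (S1) follows, with cells $\{x\in Q_\rho,\ v\in E^\rho_j\}$.

For $x>0$, the constraint says $\alpha\ge-H_s(x,v)$. Its $\alpha$-derivative is nonzero, and the bounds on $\alpha$ are inactive whenever it is active. So LICQ holds. At $x=0$ the constraint vanishes identically and the feasible set is a box. The Abadie condition holds in both cases.

At $x=0$, an $\varepsilon$-feasible point has $\alpha\le-2+\varepsilon$, so $F>1/4$. If $s$ has no zero entry and $x>0$, then (H1) and (H2) show that $\varepsilon$-feasibility forces $v>1/4$. If $s$ has a zero entry, (H3) gives a feasible point of (1) with $\alpha=-1/4$ and $v=0$. Thus (S2) holds.

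Suppose that a method succeeds on every member with probability at least $2/3$. Draw $s$ as in Lemma 6(a). A run that stops has finite work, so monotone convergence gives a finite $W$ with $\mathbb E\,\pi_W(s)\ge3/5$. On the other hand, $\pi_W(s')\le1/3$ for every pattern $s'$ with exactly one zero entry. Applying (11) to the rows $N+1,\dots,2N$ gives $3/5-1/3\le2W/N$ for every $N$, which is impossible. □

## 5 Examples

The outer lower bounding problem of [11,12] imposes the inner KKT conditions and $f(x,y)\le f^{\rm UB}$, where the constant $f^{\rm UB}$ bounds $w$ over the current $x$-box. Two examples show why we changed this scheme. In both, $\varepsilon\le1/8$ and $\varepsilon_F\le1/4$.

**Example 1** (*Constant bounds lose the exponent $n/2$*) Let $Y=[0,1]$, $F=y$ and

$$f(x,y)=x_1+\dots+x_n-2\varepsilon y^2,$$

with no constraints besides the bounds. LICQ holds, and $L$ and $\kappa$ do not depend on $\varepsilon$. Here $w(x)=\sum_ix_i-2\varepsilon$, every $\varepsilon$-feasible point has $y\ge1/\sqrt2$, and $y=0$ is an inner KKT point for every $x$.

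Take an $x$-box with lower corner $x^{\rm L}$ whose side lengths sum to at least $2\varepsilon$. Every valid constant satisfies $f^{\rm UB}\ge f(x^{\rm L},0)$. The node containing $(x^{\rm L},0)$ therefore has outer lower bound $0$, and neither inner nor outer value dominance removes it. Termination needs at least $(2\varepsilon)^{-n}$ boxes.

If $\varepsilon\le1/\sqrt n$, trial (B) of Algorithm 1 produces the cut $\ell=w$ at the root, and the algorithm stops in its second iteration.

**Example 2** (*A pointwise linear qualification does not suffice for* [12]) Let $X=Y=[0,1]$, $F=y$, $G=x$ and $f=-y^2$, with the inner constraint $xy\le0$. For each $x$, the inner constraints are linear in $y$, so the Abadie condition holds. We have $w(0)=-1$, $w(x)=0$ for $x>0$, and $F^*=1$.

On every box $[0,\delta]$ with $\delta>0$, a valid constant satisfies $f^{\rm UB}\ge0$. The point $(0,0)$ is an inner KKT point with zero multipliers, so it keeps the outer lower bound at $0$. Every $\varepsilon$-feasible point has $F\ge\sqrt{1-\varepsilon}$, and the gap never closes. The step of [12] that fails is its Theorem 1: upper bounds for $w$ on boxes shrinking to $\bar x$ need not converge to $w(\bar x)$ when $w$ is not upper semicontinuous.

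Here $D=\{0\}$ and Assumption 3 holds. Trial (A) produces the cut $\ell=-1$ at the root, and Algorithm 1 again stops in its second iteration.

## 6 Conclusions

With exact global subproblem solves and inner data with Lipschitz gradients, one algorithm solves (1) with $O(\varepsilon^{-n})$ subproblems under MFCQ and $O(\varepsilon^{-n/2})$ under LICQ at the inner minimizers. It does not need to know which condition holds.

In the model of Definition 5, these orders are optimal for $m\ge4n+2$ and $m\ge n$, respectively. Among deterministic methods of bounded width, they are optimal for $m\ge2n+3$ and for every $m$. The Abadie condition alone does not guarantee finite solvability in this model.

The optimal orders in the remaining dimensions are not determined here. Our bounds count subproblems and do not measure the time spent inside them, and we have made no numerical tests. The test $\nu=0$ relies on exact solves. An inexact version would need its own analysis, since small inner infeasibilities can change bilevel solutions drastically [3].

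## 7 Appendix: Proofs of the auxiliary lemmas

*Proof of Lemma 1* We use two classical error bounds.

- Robinson [18]: suppose that a $C^1$ system of equations and inequalities in $y$, with parameter $x$, satisfies MFCQ at a solution $(\bar x,\bar y)$. Then, for all $(x,y)$ in a neighborhood of that point, the distance from $y$ to the solution set at $x$ is at most a constant times the largest violation at $(x,y)$.
- Hoffman [10]: for a consistent system $Ay+b\le0$, the same estimate holds for all $y$, with a constant depending only on $A$.

The statements about affine constraints follow from Hoffman's bound. In (ii), the system is consistent for all $x\in D$. In (iii), each of the finitely many relevant systems is consistent and independent of $x$. Statement (i) follows directly from Robinson's bound.

Suppose that MFCQ holds on $S$. Robinson's bound at an inner minimizer shows that $w$ is upper semicontinuous at each point of $D$. So $w$ is continuous on $D$, and $S$ is compact. Cover $S$ by finitely many open neighborhoods on which Robinson's bound holds. By the Lebesgue number lemma, one sufficiently large $\kappa$ serves all points of $S$. This proves (ii).

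Under LICQ, turning any set $I$ of active constraints into equations preserves LICQ. At each point of $S$, choose a neighborhood on which Robinson's bound holds for all these $I$ and on which no further constraint becomes active. The same covering argument proves (iii). □

*Proof of Lemma 7* Put $\tau=2^{-q/2}$, so that $\tau<2^{-n}$. Divide $[0,1]^q$ into $2^{nq}$ cubes of side $2^{-n}$, and label them by the vectors $d\in\{0,\dots,2^q-1\}^n$. Inside cube $d$, take the concentric closed cube $U_d$ of side $\tau$. Let $T_d$ be the homothety of ratio $\tau$ that maps $[0,1]^q$ onto $U_d$. Choose a $C^\infty$ map $\varphi:\mathbb R^q\to[0,2^q-1]^n$, with compact support in $(0,1)^q$, that equals $d$ on each $U_d$.

For a word $\rho=d_1\cdots d_j$, put $T_\rho=T_{d_1}\circ\dots\circ T_{d_j}$ and $U_\rho=T_\rho([0,1]^q)$. The empty word gives the identity. Define

$$a(u)=\tfrac h2(1,\dots,1)+\sum_{j=0}^{l-1}2^{-q(j+1)}\sum_{|\rho|=j}\varphi(T_\rho^{-1}u).$$

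The terms of level $j$ have disjoint supports, contained in the interiors of the cubes $U_\rho$ with $|\rho|=j$. Hence each coordinate of $a$ lies in $[h/2,1-h/2]$.

For $\rho=d_1\cdots d_l$, the cube $U_\rho$ has side $\tau^l=\sqrt h$. On it,

$$a=\tfrac h2(1,\dots,1)+\sum_{j=1}^l2^{-qj}d_j .$$

These values run exactly once through the grid centers.

On a cube $U_\rho$ with $|\rho|=j$, all levels before $j$ are constant. So at any point at most one level has nonzero derivatives. For $i=1,2$, the derivatives of order $i$ of level $j$ are bounded by a constant depending on $\varphi$ times $2^{-qj}\tau^{-ij}\le1$. □
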